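# Online Clustering with Enlarged Clusters Matches the Optimal Clustering Controller in Distributed Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the joint design of the partitions and the control law in cluster-based control. We consider stabilizable linear networks with quadratic cost, no hard constraints, and independent disturbances whose covariances are revealed online. For every $L\ge1$, we construct a polynomial-time online controller whose expected cost is no larger than that of any controller with clusters of diameter $L$. The competitor may be nonlinear and schedules its partitions from the entire covariance sequence. Our clusters have the larger diameter $O(h^2\gamma L+hr_0)$. Here $\gamma$ and $r_0$ measure the conditioning of the centralized problem, while $h=O(\log N)$ for every network of $N$ agents and $h=O(1)$ in fixed spatial dimension. No cluster needs to be stabilizable or weakly coupled. A version with one step of memory competes with partition rules that see all past states, up to an exponentially small relative error. Unless $\mathrm{NP}=\mathrm{RP}$, the linear dependence on $\gamma$ is necessary and no comparable result holds under hard constraints.

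## I. Introduction

Optimal control of a large network calls for information from every agent, which is rarely available within one sampling period. Cluster-based, or coalitional, control limits the exchange of information to disjoint groups of agents and revises these groups during operation [2]–[4]. Its basic design problem is to find the partitions and control laws with the lowest closed-loop cost under a limit on cooperation.

Existing methods optimize a surrogate or search over partitions for a prescribed type of controller. The review [5] formulates the partitioning problem as a bilevel mixed-integer program, and [6] selects partitions by their optimality loss. Van Dijk, Heemels and Chanfreut Palacio [1] assign each cluster a *mismatch* and minimize its sum online within tube-based model predictive control (MPC). They prove recursive feasibility and practical stability. Their selection is exhaustive and their performance bound concerns predictions. They name scalable selection, less conservative certificates and tighter descriptions of inter-cluster disturbances as open directions. Cut-based certificates for fixed teams in Markov decision processes appear in [7].

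The bounds in [1], [7] compare a scheme with centralized control, as do those for overlapping neighborhoods [8]. They do not show whether another clustering scheme could do much better on the same plant and disturbances. Such a comparison faces three obstacles. There are exponentially many partitions. Optimal decentralized controllers can be nonlinear and can signal through the plant [9]. Finally, the best partition now may depend on where future disturbances occur. Explicit solutions are known for given partially nested information structures [10], [11], and communication has been optimized within that class [12]. We are not aware of an approximation guarantee for the unrestricted joint problem.

We obtain such a guarantee for unconstrained linear-quadratic networks by allowing our controller larger clusters than its competitor. This type of comparison is known as resource augmentation [13]. The main idea is to use switching to transport information. A few agents alternate between clusters, so that every cluster knows the previous states and inputs in its surroundings. Only the newest disturbance then remains unknown, and its cost is a weighted graph cut. The cluster boundaries stay flexible enough to make this cut small.

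Our contributions are:

1. a cluster mismatch that yields a lower bound for all controllers, linear or not, whose partitions are chosen without seeing the current disturbance;
2. a polynomial-time online algorithm that attains this bound up to an exponentially small relative error using larger clusters (Theorem 1), and a version that matches every scheduled controller with no error (Theorem 2); and
3. proofs that, unless $\mathrm{NP}=\mathrm{RP}$, the enlargement must grow linearly with the conditioning, and that even diameter $N^{1-\zeta}$ does not suffice under hard constraints (Theorem 3).

A chain example shows that the algorithm can attain the centralized cost exactly where non-adaptive schedules cannot.

Section II formulates the problem. Section III develops the control law and the mismatch. Section IV presents the algorithm and its guarantees. Section V gives the example, and Section VI concludes.

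*Notation.* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|v\|_H^2:=v^\top Hv$. For an agent or set of agents $V$, the set $\mathcal B(V,\rho)$ contains the agents at distance at most $\rho$ from $V$. A stacked vector is *supported in* $V$ if its other blocks vanish. A block matrix has *range* $\rho$ if its $(i,j)$ block vanishes whenever $\operatorname{dist}(i,j)>\rho$. Also, $(t)_+:=\max\{t,0\}$. Solving a Riccati equation or a linear program counts as a polynomial-time operation.

## II. Problem Formulation

### A. Dynamics

The agent set $\mathcal N=\{1,\dots,N\}$ carries a metric $\operatorname{dist}$, such as graph distance or physical distance. The stacked state and input satisfy

$$
x(k)=\hat x(k)+d(k),\qquad \hat x(k+1)=Ax(k)+Bu(k),\qquad \hat x(0)=0, \tag{1}
$$

where $A$ and $B$ have range $1$. Thus $d(0)$ is the initial state. Each agent has a stage cost $x_i^\top Q_ix_i+u_i^\top R_iu_i$ with $Q_i,R_i\succ0$. After a local change of coordinates we take $Q_i=I$ and $R_i=I$.

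**Assumption 1.** The pair $(A,B)$ is stabilizable. The vectors $d_j(k)$, for $j\in\mathcal N$ and $k\ge0$, are independent, with zero mean and finite covariance $\Sigma_j(k)$. The matrix $\Sigma(k):=\operatorname{blkdiag}_j\Sigma_j(k)$ is revealed at time $k$, before the clusters are formed.

The covariances may be singular and may vary arbitrarily over agents and time.

**Remark 1.** Suppose the disturbances are independent, symmetric and locally measured. Conditioning on every $d_j(k)$ up to its sign gives Assumption 1 with $\Sigma_j(k)=d_j(k)d_j(k)^\top$. The partition rule below then responds to the realized disturbances.

Let $P$ be the stabilizing Riccati solution, and put

$$
H:=I+B^\top PB,\qquad K:=-H^{-1}B^\top PA,\qquad \gamma:=\|H\|.
$$

For a horizon $T\ge1$, the cost is

$$
J_T:=\mathbb E\Big[\sum_{k=0}^{T-1}\big(\|x(k)\|^2+\|u(k)\|^2\big)+\|\hat x(T)\|_P^2\Big].
$$

The Riccati equation gives

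$$
\|x\|^2+\|u\|^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_H^2. \tag{2}
$$

Since $\hat x(k)$ is independent of $d(k)$, every causal controller with finite cost satisfies

$$
J_T=J_T^{\rm cen}+\sum_{k<T}\mathbb E\|u(k)-Kx(k)\|_H^2,\qquad
J_T^{\rm cen}:=\sum_{k<T}\operatorname{tr}P\Sigma(k). \tag{3}
$$

### B. Multi-Cluster Network

**Definition 1.** A *clustering controller of diameter $L$* operates as follows. At time $k$, a supervisor announces a partition $\mathcal P(k)$ whose clusters have diameter at most $L$ in the metric $\operatorname{dist}$. The members of each cluster pool their current states and stored data. Their inputs are measurable functions of the pooled data, which they may store. The model and a random seed independent of $d$ are common knowledge.

As in the formulation of [1], clusters need not be connected. We denote by $\mathcal C_k(i)$ the cluster containing $i$ at time $k$. The geometry of the network enters through one number.

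**Definition 2.** The *growth index* is the least integer $h\ge2$ such that, for every $\rho>0$, every ball of radius $3h\rho$ contains fewer than $(3/2)^h$ agents at mutual distances greater than $\rho$.

Every network has $h\le2+\log_{3/2}N$. For agents in a normed space of dimension $\nu$, comparing volumes bounds the count by $(6h+1)^\nu$. Hence $h=O(\nu\log2\nu)$, regardless of the number or density of agents.

### C. Design Objectives

Fix $L\ge1$. We use two benchmarks, both of which know the entire sequence $\Sigma$ in advance.

- The *scheduled optimum* $J_T^\star(L)$ is the infimum of $J_T$ over clustering controllers of diameter $L$ whose partitions depend on $\Sigma$ and the seed.
- The *informed optimum* $\underline J_T(L)$ is the infimum when, in addition, the supervisor and all agents receive $d(0),\dots,d(k-1)$ at time $k$.

Clearly $\underline J_T(L)\le J_T^\star(L)$. The informed class includes rules that select $\mathcal P(k+1)$ from $x(k)$, as Algorithm 1 of [1] does. Neither supervisor sees $d(k)$ when selecting $\mathcal P(k)$, since it could otherwise encode that value in the partition.

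Our objective is to match these benchmarks with a controller that receives no free past data and uses only $\Sigma(k)$ to select $\mathcal P(k)$.

## III. Cluster-Level Control & The Mismatch Function

### A. Cluster-Level Feedback

The control law treats the predictable part $\hat x(k)$ and the new part $d(k)$ separately.

For the predictable part, fix a radius $r\ge3L$ and a gain $\tilde K$ of range $r/2$. Put $\varepsilon:=\|K-\tilde K\|$. Decay of $K$ is studied in [8]. We need the following operator-norm version, which follows from the polynomial approximation method of [14].

**Lemma 1.** Let $p:=\|P\|$ and $a:=1+\|[A\ B]\|$. There is a gain $\tilde K$ of range $r/2$ with

$$
\varepsilon\le2p^{3/2}\Big(1-\frac1{4p^3a^2}\Big)^{\lfloor r/4\rfloor}. \tag{4}
$$

*Proof.* On square-summable sequences $y=(x_t,u_t)_{t\ge0}$, define

$$
(\mathcal Dy)_0=x_0,\qquad(\mathcal Dy)_{t+1}=x_{t+1}-Ax_t-Bu_t .
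$$

Then $\|\mathcal D\|\le a$. Solve $\mathcal Dy=b$ by setting $u_t=Kx_t$. By (2), $I+K^\top K\preceq P$, and $A+BK$ contracts $\|\cdot\|_P$ by the factor $\sqrt{1-1/p}\le1-1/(2p)$. Young's convolution inequality gives $\|y\|\le2p^{3/2}\|b\|$.

Therefore $\mathcal D\mathcal D^\top\succeq I/(4p^3)$. The minimum-norm right inverse is

$$
\mathcal D^\dagger=a^{-2}\mathcal D^\top\sum_{m\ge0}(I-a^{-2}\mathcal D\mathcal D^\top)^m ,
$$

and its block from $b_0$ to $u_0$ is $K$. Let $\tilde K$ be the same block of the sum over $m<n:=\lfloor r/4\rfloor$. It has range $r/2$. The remainder is $\mathcal D^\dagger(I-a^{-2}\mathcal D\mathcal D^\top)^n$, which proves (4). ∎

For the new part, let $K_j$ be the $j$th block column of $K$. Define $G_j=\operatorname{col}_i(G_{ij})$ by letting $G_j\xi$ be the $H$-orthogonal projection of $K_j\xi$ onto the inputs supported in $\mathcal B(j,L)$. For every such input $v$,

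$$
\|v-K_j\xi\|_H^2=\|(G_j-K_j)\xi\|_H^2+\|v-G_j\xi\|_H^2. \tag{5}
$$

The control law is

$$
u_i(k)=\sum_j\tilde K_{ij}\hat x_j(k)+\sum_{j\in\mathcal C_k(i)}G_{ij}d_j(k). \tag{6}
$$

The first sum involves agents outside the cluster. Section IV-A shows how switching makes it available.

### B. The Cluster Mismatch Function

Define the weights and the mismatch of a cluster $\mathcal C$ by

$$
\pi_{ij}(k):=\operatorname{tr}\big(G_{ij}\Sigma_j(k)G_{ij}^\top\big),\qquad
\delta_k(\mathcal C):=\sum_{j\in\mathcal C}\sum_{i\notin\mathcal C}\pi_{ij}(k). \tag{7}
$$

The weights vanish when $\operatorname{dist}(i,j)>L$. Let $\delta_k(\mathcal P):=\sum_{\mathcal C\in\mathcal P}\delta_k(\mathcal C)$, and let $\delta_k^\star$ be its minimum over partitions of diameter at most $L$. Finally, put

$$
\beta_k:=\sum_j\mathbb E\|(G_j-K_j)d_j(k)\|_H^2 .
$$

### C. The Upper Bound

**Lemma 2.** If the partitions are independent of $d$, then the law (6) satisfies

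$$
\mathbb E\|u(k)-Kx(k)\|_H^2\le\gamma\varepsilon^2\,\mathbb E\|\hat x(k)\|^2+\beta_k+\gamma\,\mathbb E\,\delta_k(\mathcal P(k)). \tag{8}
$$

*Proof.* Condition on the partitions. Let $v_j$ be $G_jd_j(k)$ with its blocks outside $\mathcal C_k(j)$ set to zero. Then

$$
u(k)-Kx(k)=(\tilde K-K)\hat x(k)+\sum_j\big(v_j-K_jd_j(k)\big).
$$

The terms are orthogonal in mean square. Apply (5) and $H\preceq\gamma I$. ∎

### D. The Lower Bound

**Lemma 3.** Under Assumption 1,

$$
\underline J_T(L)\ge J_T^{\rm cen}+\sum_{k<T}(\beta_k+\delta_k^\star). \tag{9}
$$

*Proof.* Take an informed controller with finite cost. Condition on the seed and on $d(0),\dots,d(k-1)$. Then $\mathcal P(k)$ and $\hat x(k)$ are constant, and $u_i(k)$ is a function of $(d_l(k))_{l\in\mathcal C_k(i)}$. Consequently,

$$
v_j:=\mathbb E[u(k)\mid d_j(k)]-\mathbb E\,u(k)
$$

is supported in $\mathcal C_k(j)\subseteq\mathcal B(j,L)$.

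The variable $v_j-K_jd_j(k)$ is the orthogonal projection of $u(k)-Kx(k)$ onto the centered functions of $d_j(k)$. By independence, these function spaces are orthogonal for different $j$. Bessel's inequality, (5) and $H\succeq I$ give

$$
\mathbb E\|u(k)-Kx(k)\|_H^2\ge\beta_k+\sum_j\mathbb E\|v_j-G_jd_j(k)\|^2\ge\beta_k+\delta_k(\mathcal P(k)).
$$

The right side is at least $\beta_k+\delta_k^\star$. Remove the conditioning and use (3). ∎

## IV. Dynamic Clustering Algorithm

We need partitions that make (6) implementable and have mismatch at most $\delta_k^\star/\gamma$. We first construct a family with the former property and then optimize within it.

### A. Admissible Partitions

The following construction is performed offline. Choose a maximal set $\mathcal Z\subseteq\mathcal N$ with mutual distances greater than $5r$, and call its elements *anchors*. Every agent is within $5r$ of an anchor.

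We group the anchors by the ball-growing method of Awerbuch [15]. Pick an ungrouped anchor $z$, and let $U_t$ be the set of ungrouped anchors within $15rt$ of it. Take the least integer $t\ge0$ with $|U_{t+1}|<\frac32|U_t|$. Declare $U_t$ a group with center $z$, and repeat. Definition 2 with $\rho=5r$ gives $t\le h-1$, since otherwise $|U_h|\ge(3/2)^h$.

Write $g(z)$ for the group of an anchor $z$. Two distinct groups are *adjacent* if they contain anchors within $15r$ of each other. Every later group adjacent to $c=U_t$ meets $U_{t+1}\setminus U_t$. If there are $m$ such groups, then $m<|c|/2$, so $2m+1\le|c|$.

The groups serve as cluster labels. We give each anchor a label $\sigma_0(z)$ for even times and a label $\sigma_1(z)$ for odd times. For each later group $c'$ adjacent to $c$, reserve two anchors of $c$ and assign them the pairs $(c,c')$ and $(c',c)$. The remaining anchors of $c$, of which there is at least one, receive $(c,c)$. Hence:

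> **(R)** If $c$ and $c'$ are equal or adjacent, and $s\in\{0,1\}$, then some anchor has $\sigma_s=c$ and $\sigma_{1-s}=c'$.

At time $k$, with $s=k\bmod2$, agent $i$ must take its label from the list

$$
\Lambda_s(i):=
\begin{cases}
\{\sigma_s(i)\}, & i\in\mathcal Z,\\
\{g(z),\sigma_s(z)\}, & 0<\operatorname{dist}(i,z)\le r\text{ for some }z\in\mathcal Z,\\
\{g(z):z\in\mathcal Z,\ \operatorname{dist}(i,z)\le\operatorname{dist}(i,\mathcal Z)+r\}, & \text{otherwise.}
\end{cases} \tag{10}
$$

A partition is *admissible* at time $k$ if its clusters are the label classes of such a labeling.

**Lemma 4.** Let $\mathcal P(k)$ be admissible for every $k$. Then every cluster has diameter at most $90hr$, and

$$
\operatorname{dist}(i,j)\le r\quad\Longrightarrow\quad\mathcal C_{k+1}(i)\cap\mathcal C_k(j)\ne\emptyset. \tag{11}
$$

*Proof.* Each group lies within $15r(h-1)$ of its center. All anchors of a group $c$ and of its adjacent groups therefore lie within $45r(h-1)+15r$ of the center of $c$. An agent labeled $c$ is within $6r$ of one of these anchors. This proves the diameter bound.

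For (11), suppose first that $i$ or $j$ is within $r$ of an anchor $z$. Both agents are then within $2r$ of $z$ and more than $3r$ from every other anchor. At either parity, their lists lie in $\{g(z),\sigma_0(z),\sigma_1(z)\}$. This set consists of one group or two adjacent groups.

Otherwise, each agent carries the group of an anchor within $6r$ of it. These two anchors are within $13r$ of each other.

In both cases, the label of $j$ at time $k$ and the label of $i$ at time $k+1$ are equal or adjacent. By (R), some anchor belongs to both clusters. ∎

Let each agent store the states and inputs of its cluster for one step. By (11), the cluster of $i$ at time $k\ge1$ knows $x_j(k-1)$ and $u_j(k-1)$ for all $j\in\mathcal B(i,r)$. It can therefore compute $\hat x_j(k)$ for $j\in\mathcal B(i,r/2)$, and also $d_i(k)=x_i(k)-\hat x_i(k)$. Thus (6) is implementable for *every* admissible partition sequence.

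### B. Switching Criterion

Minimizing $\delta_k$ over admissible partitions is a uniform metric labeling problem. We use the linear programming relaxation of Kleinberg and Tardos [16]:

$$
\min_f\ \sum_{i,j}\pi_{ij}(k)\,\|f_i-f_j\|_1 , \tag{12}
$$

where each $f_i$ is a probability vector supported in $\Lambda_s(i)$. We round it with exponential clocks [17]. Draw independent unit exponential variables $E_c$, one per label, and assign agent $i$ the label

$$
\arg\min_c\ E_c/f_i(c), \tag{13}
$$

with $E_c/0=\infty$.

**Lemma 5.** Let $r\ge3L$. For any nonnegative weights $\pi_{ij}(k)$ that vanish when $\operatorname{dist}(i,j)>L$, the partition given by (12)–(13) is admissible and satisfies

$$
\mathbb E\,\delta_k(\mathcal P(k))\le\frac{120hL}{r}\,\delta_k^\star. \tag{14}
$$

*Proof.* *Step 1: rounding.* Rule (13) respects the lists. Fix $i,j$, put $\tau:=\frac12\|f_i-f_j\|_1$, and let $m_c$ and $M_c$ be the minimum and maximum of $f_i(c)$ and $f_j(c)$. Then $\sum_cm_c=1-\tau$ and $\sum_cM_c=1+\tau$.

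Both agents receive $c$ if $E_c/m_c<E_{c'}/M_{c'}$ for all $c'\ne c$. This event has probability at least $m_c/(1+\tau)$. The agents are therefore separated with probability at most $1-\frac{1-\tau}{1+\tau}\le2\tau$. Hence the expected mismatch is at most the value of (12).

*Step 2: a slowly varying fractional labeling.* We use a partition of unity of the kind familiar from Lipschitz extension [18]. Put $w:=r/3\ge L$. For an agent $y$ and an anchor $z$, define

$$
t_z(y):=\Big(1-\frac{\operatorname{dist}(y,z)-\operatorname{dist}(y,\mathcal Z)}{w}\Big)_+,\qquad
\theta_z(y):=\min\Big\{1,\Big(2-\frac{\operatorname{dist}(y,z)}w\Big)_+\Big\}.
$$

Let $\Phi(y):=\sum_zt_z(y)^h\ge1$. With $\mathbf e_c$ the unit vector of label $c$, set

$$
\psi(y):=\frac1{\Phi(y)}\sum_zt_z(y)^h\,\mathbf e_{g(z)}+\sum_z\theta_z(y)\big(\mathbf e_{\sigma_s(z)}-\mathbf e_{g(z)}\big). \tag{15}
$$

Anchors are more than $15w$ apart. If $\theta_z(y)>0$, no other anchor contributes and the first term equals $\mathbf e_{g(z)}$. Thus $\psi(y)$ is a probability vector.

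We claim that $\psi(y)$ is supported in $\Lambda_s(i)$ whenever $\operatorname{dist}(i,y)\le L$. Consider the three cases of (10).

- If $i\in\mathcal Z$, then $\theta_i(y)=1$ and $\psi(y)=\mathbf e_{\sigma_s(i)}$.
- If $i$ is within $3w$ of an anchor $z$, then $y$ is within $4w$ of $z$ and more than $11w$ from the other anchors. Only $z$ contributes to (15).
- Otherwise $\operatorname{dist}(y,\mathcal Z)>2w$, so every $\theta_z(y)$ vanishes. Moreover, $t_z(y)>0$ implies $\operatorname{dist}(i,z)\le\operatorname{dist}(i,\mathcal Z)+w+2L\le\operatorname{dist}(i,\mathcal Z)+r$.

*Step 3: its Lipschitz constant.* Let $\Delta:=\operatorname{dist}(y,y')\le3L$. Each $t_z$ changes by at most $2\Delta/w$ between $y$ and $y'$. The anchors with $t_z(y)>0$ lie within $6r$ of $y$, so there are fewer than $(3/2)^h$ of them. Hölder's inequality gives

$$
\sum_zt_z(y)^{h-1}\le\tfrac32\Phi(y)^{1-1/h}\le\tfrac32\Phi(y).
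$$

Since $|t^h-t'^h|\le h|t-t'|(t^{h-1}+t'^{h-1})$, it follows that

$$
\sum_z|t_z(y)^h-t_z(y')^h|\le\frac{6h\Delta}w\max\{\Phi(y),\Phi(y')\}.
$$

Nonzero vectors satisfy $\big\|\frac{b}{\|b\|_1}-\frac{b'}{\|b'\|_1}\big\|_1\le\frac{2\|b-b'\|_1}{\max\{\|b\|_1,\|b'\|_1\}}$. The first term of (15) therefore changes by at most $12h\Delta/w$.

At most one anchor has $\theta_z(y)+\theta_z(y')>0$, so the second term changes by at most $2\Delta/w$. As $h\ge2$,

$$
\|\psi(y)-\psi(y')\|_1\le13h\Delta/w\le120hL/r. \tag{16}
$$

*Step 4: comparison.* Let $\mathcal P^\star$ attain $\delta_k^\star$. Choose one representative in each of its clusters, and let $y(i)$ represent the cluster of $i$. By Step 2, $f_i:=\psi(y(i))$ is feasible for (12).

Pairs within a cluster of $\mathcal P^\star$ contribute nothing. For any other pair with positive weight, $\operatorname{dist}(y(i),y(j))\le3L$, so (16) applies. Summing over these pairs proves (14). ∎

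The partition $\mathcal P^\star$ appears only in the proof and is never computed.

---

**Algorithm 1: Dynamic Clustering with Alternating Anchors**

*Offline:* compute $\tilde K$, the gains $G_j$ and the lists (10).

*For $k=0,1,2,\dots$:*

1. Compute the weights (7) from $\Sigma(k)$.
2. Solve (12) and form $\mathcal P(k)$ by (13).
3. In each cluster, pool the current states and the records from time $k-1$.
4. Apply (6), and replace the records by the cluster's current states and inputs.

---

**Remark 2 (Local selection).** For bounded $h$, Step 2 of the algorithm can be replaced by deterministic local computations. Let $w=r/3$ and $M:=\lfloor w/(2L)\rfloor\ge1$. For a set $V$, let $S(V)$ minimize the weight of separated pairs subject to $V\subseteq S(V)\subseteq\mathcal B(V,w)$. This is a minimum-cut problem.

For $0\le m<M$, the union of the clusters of $\mathcal P^\star$ that meet $\mathcal B(V,2mL)$ is feasible. Any weighted pair that it separates is cut by $\mathcal P^\star$, and the pair's larger distance from $V$ lies in $(2mL,2mL+2L]$. These intervals are disjoint. Thus $S(V)$ costs at most $1/M$ times the weight cut by $\mathcal P^\star$ inside $\mathcal B(V,w)$.

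Let $V_z$ be the Voronoi cell of anchor $z$. Label the agents of $S(\{z\})$ by $\sigma_s(z)$. Label every other agent $i$ by $g(z)$, for the first $z$ with $i\in S(V_z)$. Such a $z$ satisfies $\operatorname{dist}(i,z)\le\operatorname{dist}(i,\mathcal Z)+2w$, so the labeling respects (10).

Agents with different labels are separated by one of these sets, and each pair is charged at most $(3/2)^h+1$ times. Hence (14) holds with the factor $((3/2)^h+1)/M$. Each cut involves only agents within $6r$ of one anchor.

### C. Theoretical Guarantees

#### 1) Closed-loop performance and stability

**Theorem 1.** Suppose Assumption 1 holds, $L\ge1$, and

$$
r\ge240\gamma hL,\qquad\gamma\varepsilon^2\le\tfrac12. \tag{17}
$$

Then Algorithm 1 is a clustering controller of diameter $90hr$, with one step of memory and polynomial computation per step. For every covariance sequence and every $T$,

$$
J_T^{\rm alg}\le\frac{\underline J_T(L)}{1-\gamma\varepsilon^2}. \tag{18}
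$$

Moreover, $W_k:=\mathbb E\|\hat x(k)\|_P^2$ satisfies

$$
W_{k+1}\le\Big(1-\frac1{2\|P\|}\Big)W_k+\operatorname{tr}\big((P+K^\top HK)\Sigma(k)\big). \tag{19}
$$

*Proof.* Lemma 4 gives the diameter bound and implementability. By (14) and (17), $\gamma\,\mathbb E\,\delta_k(\mathcal P(k))\le\delta_k^\star$. Also $\mathbb E\|\hat x(k)\|^2\le\mathbb E\|x(k)\|^2$. Substituting (8) into (3) yields

$$
J_T^{\rm alg}\le J_T^{\rm cen}+\sum_{k<T}(\beta_k+\delta_k^\star)+\gamma\varepsilon^2J_T^{\rm alg}.
$$

The cost is finite, so Lemma 3 gives (18).

Taking expectations in (2) and using (8) gives

$$
W_{k+1}\le W_k-\tfrac12\mathbb E\|\hat x(k)\|^2+\operatorname{tr}P\Sigma(k)+\beta_k+\delta_k^\star .
$$

Equation (5) with $v=0$ shows that $\beta_k+\delta_k^\star\le\operatorname{tr}(K^\top HK\Sigma(k))$. This proves (19). ∎

By Lemma 1 and $\gamma\le1+a^2p$, the second condition in (17) can be met whenever $r\ge r_0$, where $r_0$ depends only on $\|P\|$ and $\|[A\ B]\|$. Diameter $O(h^2\gamma L+hr_0)$ therefore suffices, and the factor in (18) tends to one exponentially in $r$. Inequality (19) gives mean-square boundedness for bounded covariances, and exponential decay once the disturbances cease.

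#### 2) Exact comparison with scheduled controllers

Against the scheduled optimum, the factor in (18) can be removed by keeping older data. The proof separates the responses to individual disturbances, in the spirit of [11].

**Theorem 2.** Under the conditions of Theorem 1, fix $T$. There is a clustering controller of diameter $90hr$, with computation and memory polynomial in $T$ and the size of the plant, that selects $\mathcal P(k)$ from $\Sigma(k)$ and the seed alone and satisfies

$$
J_T\le J_T^\star(L)
$$

for every covariance sequence.

*Proof.* *Step 1: responses to one disturbance.* Define

$$
Z_j(0):=\mathcal B(j,L),\qquad Z_j(1):=\mathcal B(j,r),\qquad Z_j(t+1):=\mathcal B(Z_j(t),r)\quad(t\ge1).
$$

Consider disturbance-free trajectories that start at time $k<T$ with state $\xi$ at agent $j$ and zero elsewhere. Require $u(k+t)$ to be supported in $Z_j(t)$. Let $F_{jk}(\xi,v)$ be their least cost up to time $T$, including the terminal cost, when $u(k)=v$. A Riccati recursion computes this quadratic form and its linear minimizers. Completing the square gives

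$$
F_{jk}(\xi,v)=F_{jk}^\circ(\xi)+\|v-G^{jk}\xi\|_{H^{jk}}^2,\qquad H^{jk}\succeq I, \tag{20}
$$

where $G^{jk}\xi$ is supported in $\mathcal B(j,L)$.

We also have $H^{jk}\preceq2\gamma I$. To see this, take $\xi=0$ and apply $u=\tilde Kx$ from time $k+1$ onward. The support constraints hold by induction, because $L+1+r/2\le r$. By (2), the cost $Y$ from time $k+1$ satisfies $Y\le\|Bv\|_P^2+\gamma\varepsilon^2Y$. Hence

$$
F_{jk}(0,v)\le\|v\|^2+2\|Bv\|_P^2\le2\gamma\|v\|^2 .
$$

For the rest of the proof, define $\pi_{ij}(k)$, $\delta_k$ and $\delta_k^\star$ with $G^{jk}$ in place of $G_j$. Put $J^\circ:=\sum_{j,k}\mathbb E\,F_{jk}^\circ(d_j(k))$.

*Step 2: lower bound.* Take a scheduled controller with finite cost and fix its seed. Its partitions are then deterministic.

At time $k$, the disturbance $d_j(k)$ affects only the data of agents in $\mathcal C_k(j)$. In each later step, its influence travels a distance of at most $1$ through the plant and at most $L$ through a cluster. Since $2L+1\le r$, the input $u_i(k+t)$ does not depend on $d_j(k)$ unless $i\in Z_j(t)$.

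Take the conditional expectation of the closed-loop trajectory given $d_j(k)$, and subtract its mean. By linearity of (1), the result vanishes before time $k$ and is afterwards a trajectory of the type in Step 1, with $\xi=d_j(k)$. Its first input is supported in $\mathcal C_k(j)$.

For different $(j,k)$, these are projections onto subspaces that are orthogonal in the inner product defined by $J_T$. Bessel's inequality and (20) give $J_T\ge J^\circ+\sum_k\delta_k(\mathcal P(k))$. Therefore

$$
J_T^\star(L)\ge J^\circ+\sum_{k<T}\delta_k^\star. \tag{21}
$$

*Step 3: the controller.* Select the partitions by (12)–(13) with the new weights. Let $v_{jk}$ be $G^{jk}d_j(k)$ restricted to $\mathcal C_k(j)$. Apply the sum, over all $(j,k)$, of the input sequences attaining $F_{jk}(d_j(k),v_{jk})$.

Agents now retain all pooled data. The cluster of $j$ computes $(d_j(k),v_{jk})$ at time $k$. By induction from (11), every agent in $Z_j(t)$ has this record at time $k+t$. The controller is thus implementable.

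Given the seed, the responses are independent and centered. Hence, by (20), (14) and (17),

$$
J_T=\sum_{j,k}\mathbb E\,F_{jk}(d_j(k),v_{jk})
\le J^\circ+2\gamma\sum_{k<T}\mathbb E\,\delta_k(\mathcal P(k))
\le J^\circ+\sum_{k<T}\delta_k^\star .
$$

Comparison with (21) completes the proof. ∎

#### 3) Limits of efficient selection

**Theorem 3.** Suppose $\mathrm{NP}\ne\mathrm{RP}$. There is an absolute constant $c_0$ such that the following hold, even for networks on the real line that satisfy Assumption 1.

(a) Fix $\alpha\ge1$ and an integer $D\ge1$. No randomized polynomial-time clustering controller of diameter $D$ achieves $J_1\le\alpha J_1^\star(2)$ on all networks with $\gamma\le c_0\alpha D$.

(b) Fix $\zeta\in(0,1)$, and allow box constraints on the states and inputs. No randomized polynomial-time algorithm finds a partition of diameter $N^{1-\zeta}$ that permits almost-sure constraint satisfaction whenever a partition of diameter $2$ does.

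In both parts, $\mathcal P(0)$ is selected from the model and $\Sigma(0)$.

*Proof.* By the PCP theorem [19], there is $\eta\in(0,\frac12)$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates a fraction at least $2\eta$ of the clauses.

Split each clause into its positive and negative literals. Add a fresh variable to the first part and its negation to the second. The new formula has $n$ variables and $m$ clauses, each with at most four literals, all of one sign. It is either satisfiable, or every assignment violates at least $\eta m$ clauses.

*The network.* Place hub agents at $0,1,\dots,M$. For each $t=1,\dots,M$, place one agent per variable at distinct points of $(t-1,t)$. This is copy $t$ of the formula. Its positive clauses belong to hub $t-1$, and its negative clauses belong to hub $t$.

Each clause gives its hub two states $(\xi,e)$ and gives each of its variable agents $v$ a separate input $u_v$, with

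$$
\xi^+=0,\qquad e^+=\sqrt q\,\Big(\xi+\sum_vu_v\Big).
$$

Initially $e=0$, and the states $\xi$ are independent uniform signs. There are no further disturbances. Agents without a state or an input receive an uncoupled dummy one. Then $A^2=0$ and $\gamma\le1+4q$.

If some variable agent of a clause shares a cluster with its hub, it can apply $u_v=-\xi$. The clause then has $e^+=0$ and contributes $2$ to $J_1$. Otherwise, $\sum_vu_v$ is independent of $\xi$. The clause then contributes at least $q$, and $|e^+|\ge\sqrt q$ with probability at least $\frac12$.

*From assignments to partitions.* Given a satisfying assignment, join the true variables of copy $t$ to hub $t-1$ and the false ones to hub $t$. This partition has diameter at most $2$ and serves every clause. Thus $J_1^\star(2)\le2mM$.

*From partitions to assignments.* A partition of diameter less than $M$ separates some consecutive hubs $t-1$ and $t$. Set a variable to true exactly when its agent in copy $t$ shares a cluster with hub $t-1$. In this copy, every violated clause has no variable agent in the cluster of its hub.

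For (a), take $M=D+1$, and let $q$ be the least perfect square above $4\alpha M/\eta$. Then $\gamma\le160\alpha D/\eta$, so we set $c_0=160/\eta$. On a satisfiable formula, the assumed controller yields an assignment violating, in expectation, at most $2\alpha mM/q<\eta m/2$ clauses. By Markov's inequality, it violates fewer than $\eta m$ with probability at least $\frac12$. This cannot happen for formulas of the other type, so $\mathrm{NP}=\mathrm{RP}$.

For (b), take $q=1$ and impose $|e|\le\frac12$, $|\xi|\le1$ and $|u_v|\le1$. Choose $M=\lceil(n+2)^{1/\zeta}\rceil$. Since $N\le(n+2)M$, we have $N^{1-\zeta}<M$. A satisfying assignment gives a feasible partition of diameter $2$. Conversely, every feasible partition of diameter $N^{1-\zeta}$ yields a satisfying assignment. ∎

In these networks $h$ is bounded and $K$ has range $1$, so we may take $\varepsilon=0$. Theorem 1 then matches the optimum with diameter $O(\gamma)$. Part (a) shows that this order cannot be improved in polynomial time.

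## V. Analytical Example

Place $N$ agents at the points $1,\dots,N$, with $x_1(k+1)=d_1(k+1)$ and

$$
x_i(k+1)=2x_i(k)+u_{i-1}(k)+d_i(k+1),\qquad i\ge2 .
$$

Each unstable state is actuated only by the upstream neighbor. The Riccati equation gives $P_{ii}=2+\sqrt5$ for $i\ge2$, and $\gamma=3+\sqrt5$. The centralized law is $u_{i-1}=-\varphi x_i$, with $\varphi=(1+\sqrt5)/2$. With $L=1$ and $\tilde K=K$, we have $\varepsilon=0$, $\beta_k=0$ and $\pi_{i-1,i}(k)=\varphi^2\Sigma_i(k)$.

Suppose the disturbances move arbitrarily, but no two neighbors have positive variance at the same time.

*Adaptive clustering.* Pairing each disturbed agent $i\ge2$ with its upstream neighbor gives $\delta_k^\star=0$. By (3), (8) and (14), Algorithm 1 attains exactly $J_T^{\rm cen}$. Its cluster diameter is bounded independently of $N$.

*Non-adaptive switching.* Consider a possibly random schedule of integer diameter $D\le N-2$ that ignores the covariances and the states. At each time it cuts one of the first $D+1$ links. Hence some link $(i-1,i)$ is cut at least $T/(D+1)$ times in expectation.

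Put unit variance at agent $i$ only. By (3), each such cut costs at least $\gamma\varphi^2$, whatever the control law. Therefore

$$
J_T\ge\Big(1+\frac{2\varphi}{D+1}\Big)J_T^{\rm cen}.
$$

Enlarging the clusters without adapting them does not give Theorem 1.

*Fixed intervals.* Suppose a fixed partition into intervals cuts the link $(i-1,i)$. The upstream data never depend on $d_i(0)$. Thus $\mathbb E\,x_i(k)^2\ge4^k\Sigma_i(0)$ under every control law.

## VI. Conclusion

For unconstrained linear-quadratic networks with independent disturbances and covariances revealed online, the optimal scheduled clustering controller can be matched in polynomial time by using larger clusters. Alternating anchors supply the recent past across cluster boundaries. The remaining loss is a graph cut, which a linear program or local minimum cuts can make small enough. With one step of memory, the same approach nearly matches every partition rule based on past states.

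The constants have not been optimized and are large, so the guarantees are informative only for networks whose diameter exceeds $90hr$. The limit on cooperation is the cluster diameter; limits on cardinality and prices per link are not covered. Theorem 3 shows that an extension to hard constraints needs additional structure, for which the invariant tubes of [1] are a natural candidate. It also remains open whether the factor $h^2$ can be reduced on general networks.

## References

[1] S. van Dijk, W. P. M. H. Heemels, and P. Chanfreut Palacio, "Online adaptive clustering in robust distributed model predictive control," arXiv:2611.13923, 2026.

[2] J. M. Maestre, D. Muñoz de la Peña, A. Jiménez Losada, E. Algaba, and E. F. Camacho, "A coalitional control scheme with applications to cooperative game theory," *Optim. Control Appl. Methods*, 2014.

[3] F. Fele, J. M. Maestre, and E. F. Camacho, "Coalitional control: Cooperative game theory and control," *IEEE Control Syst. Mag.*, 2017.

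[4] P. R. Baldivieso-Monasterios and P. A. Trodden, "Coalitional predictive control: Consensus-based coalition forming with robust regulation," *Automatica*, 2021.

[5] A. Riccardi, L. Laurenti, and B. De Schutter, "Partitioning techniques for non-centralized predictive control: A systematic review and novel theoretical insights," arXiv:2509.11470, 2025.

[6] A. Blizard and S. Stockar, "Optimality loss minimization in distributed control with application to district heating," arXiv:2507.02144, 2025.

[7] X. Wang, C. Cao, and H. Tang, "Reachability-certified subteam decomposition for locally interacting multi-agent MDPs," arXiv:2609.08366, 2026.

[8] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control Optim.*, 2023.

[9] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, 1968.

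[10] N. R. Sandell and M. Athans, "Solution of some nonclassical LQG stochastic decision problems," *IEEE Trans. Autom. Control*, 1974.

[11] A. Lamperski and L. Lessard, "Optimal decentralized state-feedback control with sparsity and delays," *Automatica*, 2015.

[12] H. You and K. Zhang, "Joint communication-control strategy optimization with partially nested information structures: The linear-quadratic case," arXiv:2608.13535, 2026.

[13] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *J. ACM*, 2000.

[14] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, 1984.

[15] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, 1985.

[16] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *J. ACM*, 2002.

[17] N. Buchbinder, J. Naor, and R. Schwartz, "Simplex partitioning via exponential clocks and the multiway cut problem," in *Proc. ACM STOC*, 2013.

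[18] J. R. Lee and A. Naor, "Extending Lipschitz functions via random metric partitions," *Invent. Math.*, 2005.

[19] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, 1998.
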